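# Optimal Counterfactual Supervision for Out-of-Distribution Generalization from Multiple Environments

Claude

*Autonomous unpublished manuscript*

## Abstract

When spurious features predict the label as well as invariant features do, the training data cannot tell them apart. The counterfactual supervision-based information bottleneck (CSIB) of Deng and Jia breaks the tie by asking for the labels of synthetic inputs. We ask how the necessary number of such labels grows with the number $E$ of training environments. We consider linear classification in dimension $d$, with label-driven spurious features and an unknown invertible mixing. First, we show that CSIB can fail with two environments, and that every learner needs $E\log_2\lfloor d/E\rfloor$ labels. Second, we propose *counterfactual feature sampling*, which always returns an exactly invariant optimal classifier. It uses $O(E\log d)$ labels in expectation if the invariant coordinates are independent within classes, whatever the margin. It attains the same bound if the relative margin is constant, whatever the dependence. For $2E\le d^{0.99}$ both results are optimal. Variants lose only a logarithmic factor for small margins, and use $O(E^2\log^2 d)$ labels with neither condition. The main tool is a condition-free theorem on sampling violated linear constraints.

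## 1 Introduction

A classifier trained on a few environments may rely on features whose relation to the label changes at test time. Invariant risk minimization [2] tries to detect such features by comparing environments, and the information bottleneck [1] tries to remove them by compression. Deng and Jia [3] observed that both can fail when the spurious features separate the training classes. Their CSIB algorithm therefore shows modified inputs to an annotator. It spends two labels per round, and its analysis allows one round for every spurious dimension.

They list the need for this supervision as a limitation, which raises the question of how much is unavoidable. The number of environments enters in an unusual way. Each environment may rely on different invariant features, and a single linear classifier must serve all of them. Features that help in one environment can hurt in another, so the environments cannot be solved separately.

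**Contributions.** We show that each environment costs order $\log d$ labels. The lower bound (Theorem 1) comes from a family of examples that also defeats CSIB. The upper bound (Theorem 2) matches it under either of two unrelated conditions. It does not depend on the number of invariant features, the conditioning of the mixing, or the size of the test shift. In particular, the labeling hyperplane may be dense, and it is never learned. The proof rests on a geometric result (Theorem 3): if violated constraints from a centered family in $\mathbb R^n$ are sampled in proportion to their violation, then $O(n)$ samples in expectation leave no feasible direction, even when an adversary chooses where to sample.

Sections 2 and 3 give the problem and assumptions. Section 4 presents the failure of CSIB and the lower bound, and Section 5 presents the method. Related works and limitations follow in Sections 6 and 7. Proofs are in the appendix.

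## 2 Counterfactual supervision: background and formulations

### 2.1 Background on the linear classification model

We use the structural equation model of [1, 3].

**Assumption 1 (Linear classification model).** In every environment,
$$X=S(Z_{inv},Z_{spu})\in\mathbb R^d,\qquad C=\mathbf 1(w_{inv}\cdot Z_{inv}),\qquad Y=C\oplus\xi .$$
Here $d\ge2$, $S$ is invertible, and $\mathbf 1(a)=1$ exactly when $a\ge0$. The noise $\xi\sim\mathrm{Bernoulli}(q)$, $q<1/2$, is independent of $Z_{inv}$. All environments share $S$, $w_{inv}$ and $q$.

We call $C$ the clean label. Let $w\in\mathbb R^d$ be the vector with $w\cdot S(z,z')=w_{inv}\cdot z$, and let $\Pi_{inv}$ be the projection $S(z,z')\mapsto S(z,0)$.

### 2.2 Formulation of label complexity

As in [3], the learner knows $q$ and the laws of $(X^e,Y^e)$ in the training environments $e=1,\dots,E$. It may adaptively choose points $x\in\mathbb R^d$ and receive their *counterfactual labels* $\mathbf 1(w\cdot x)$. It then returns an affine classifier. We count only the labels. The label of $-x$ tells whether $w\cdot x>0$.

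### 2.3 Background on IB-ERM and CSIB

IB-ERM minimizes the entropy $\sum_eH(\Phi X^e)$ over linear maps $\Phi$ that admit a linear classifier with average training error at most $q$. CSIB runs IB-ERM and moves one input far in two opposite directions within the row space of $\Phi$. If the two labels agree, it removes that space and repeats. Otherwise it accepts $\Phi$.

## 3 Counterfactual supervision: assumptions and learnability

### 3.1 Assumptions about the training environments

**Assumption 2 (Label-driven spurious features).** $Z^e_{spu}=W^e_1Y^e+W^e_0(1-Y^e)$, where $(W_0^e,W_1^e)$ is independent of $(Z^e_{inv},\xi)$.

**Assumption 3 (Bounded, strictly separable data).** The support of each $X^e$ is bounded and does not meet the hyperplane $w^\perp$.

**Assumption 4 (Non-degeneracy).** No $u\neq0$ makes $u\cdot X^e$ almost surely constant given $Y^e$ in every training environment.

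Assumption 2 is the third spurious mode of [3]. Assumption 4 and the boundedness of the spurious features are additions. We assume no diversity among the environments, and the law of $Z_{inv}$ may vary between them.

### 3.2 Assumptions about the test environments

We admit every test environment allowed by Assumption 8 of [3]. That is, Assumption 1 holds, and each affine classifier of $Z_{inv}$ that is optimal on the pooled training data remains optimal. The spurious features are unrestricted.

**Definition 1.** A classifier *succeeds* if its error is at most $q$ in every test environment.

The value $q$ is the minimax risk, since $Z_{spu}$ may be constant at test time. An affine classifier succeeds if it depends only on $Z_{inv}$ and equals $C$ on the training data.

### 3.3 Learnability in the other modes

The first mode of [3], in which $Z_{inv}$ causes $Z_{spu}$, is the one that the bottleneck handles without labels [1]. In the second mode, or without Assumption 4, no finite number of labels suffices under a general invertible mixing.

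**Example 1.** Let $T=2Y-1$ and $\sigma$ be independent uniform signs, and let $X=(\sigma/2,T)$. For every $a\in[1,2]$, this law arises from $Z_{spu}=X_2$ and $Z_{inv}=X_1+aX_2$, with $q=0$. The model satisfies Assumptions 1–3. It also has the second-mode form $Z_{inv}=aZ_{spu}+W$. A successful classifier must have normal vector parallel to $(1,a)$. For a fixed random seed, a learner has only countably many finite transcripts. By Fubini's theorem, it succeeds with probability zero for almost every $a$.

## 4 Failure of CSIB under multiple environments

### 4.1 Failure with two environments

**Example 2 (Counter-example).** Let $\ell=\lfloor d/E\rfloor\ge2$, and fix disjoint groups $G_1,\dots,G_E$ of $\ell$ coordinates each. Let $T=2Y-1$ be a uniform sign, and let $\sigma$ be an independent uniform point of $\{\pm1\}^d$. Put
$$X^e=T\,\mathbf 1_{G_e}+\frac{\sigma}{2E}.$$
An instance is a hidden choice of one coordinate $i_e$ from each $G_e$. These coordinates are invariant, the others are spurious, and $w=\sum_e\mathbf e_{i_e}$. Then $T\,w\cdot X^e\in[1/2,3/2]$. Assumptions 1–4 hold with $q=0$ and a permutation matrix $S$. All $\ell^E$ instances have the same training laws.

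Take $E=\ell=2$. A map $\Phi$ with zero training error has a nonzero column in each group, and $H(\Phi X^e)=H(Y)+H(\Phi\sigma)$. Adding an independent nonconstant summand strictly increases the entropy of a finitely supported variable. The minimum therefore has exactly two nonzero columns, equal up to sign, and zero error forces them to be equal.

Thus IB-ERM extracts $X_i+X_{i'}$ for some $i\in G_1$ and $i'\in G_2$. In some instance $i$ is invariant and $i'$ is spurious. There, moving far along $\pm(\mathbf e_i+\mathbf e_{i'})$ changes the label, so CSIB accepts a classifier that uses a spurious feature. The proof of Theorem 3 in [3] excludes such mixing by taking $W_0^e,W_1^e$ to have mean zero, which is not part of the stated mode.

### 4.2 Understanding the failure

Each environment hides its own invariant feature, while each label carries one bit. This limits every learner.

**Theorem 1 (Lower bound).** Let $d\ge2E$, and draw an instance of Example 2 uniformly. A randomized learner using at most $t$ labels succeeds with probability at most $2^t\lfloor d/E\rfloor^{-E}$. A learner that succeeds with probability one uses at least $E\log_2\lfloor d/E\rfloor$ labels in expectation.

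## 5 Counterfactual feature sampling

CSIB discards features that it has shown to be spurious. Counterfactual feature sampling (CFS) collects features that it has shown to be invariant, and stops when they separate the training data. It must decide which features can be tested, and which to look for next.

For the first task, call a linear projection $\Pi$ *splitting* if $\Pi X^e$ and $(I-\Pi)X^e$ are independent given $Y^e$ in every training environment. There is a finest decomposition $I=\Pi_1+\dots+\Pi_k$, $k\le d$, into splitting projections (Lemma 1). We call its parts *blocks*. The training laws determine the blocks, and each block is wholly invariant or wholly spurious. Hence $w\cdot x>0$ for a point $x$ of a block certifies that the block is invariant.

For the second task, index by $j=1,\dots,n$ the pairs $(e,c)$ with $\mathbb P(C^e=c)>0$, so that $n\le2E$. Let $L_{ij}$ be the convex hull of the support of $(2c-1)\Pi_iX^e$ given $C^e=c$. These sets are known if $q=0$, and otherwise cost $E\lceil\log_2d\rceil$ labels (Lemma 4). For $\lambda$ in the probability simplex $\Delta\subset\mathbb R^n$, define
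$$Q_i(\lambda)=\sum_j\lambda_jL_{ij},\qquad D_i=\{\lambda\in\Delta:0\in Q_i(\lambda)\},\qquad D_J=\Delta\cap\bigcap_{i\in J}D_i .$$
All these sets are compact and convex. A point of $D_J$ describes a mixture of training classes that the blocks in $J$ cannot separate. CFS takes such a mixture and samples a block according to its contribution to the true score there.

**Algorithm 1 (Counterfactual feature sampling).**

1. Compute the blocks and the sets $L_{ij}$. Set $J=\emptyset$.
2. While $D_J\ne\emptyset$:
   - Choose any $\lambda\in D_J$.
   - For each $i$, let $x_i$ be the point of $Q_i(\lambda)$ nearest the origin.
   - Run the sampler of Lemma 3 on $x_1,\dots,x_k$, using $O(\log d)$ labels. If it returns an index, add it to $J$.
3. Find $v$ that is positive on $\sum_{i\in J}L_{ij}$ for every $j$. Return $x\mapsto\mathbf 1(v\cdot\sum_{i\in J}\Pi_ix)$.

The guarantee involves two parameters, neither of which the learner needs to know.

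- $b$ is the number of invariant blocks of dimension greater than one. It is zero if the coordinates of $Z^e_{inv}$ are independent given $Y^e$.
- $\kappa=\max|w\cdot x|/\min|w\cdot x|$, taken over the training supports, is the inverse relative margin.

**Theorem 2 (Guarantee of CFS).** Under Assumptions 1–4, each learner below returns a successful classifier with probability one.

(a) Algorithm 1 uses $O(\min\{E+b,\ \kappa E\}\log d)$ labels in expectation, however $\lambda$ is chosen.

(b) A variant uses $O(E\log(2E\kappa)\log d)$ labels in expectation.

(c) A deterministic variant uses $O(E^2\log^2d)$ labels.

**Remark.** Example 2 has $b=0$ and $\kappa=3$. So for $2E\le d^{0.99}$, the worst-case label complexity is $\Theta(E\log d)$ on the instances with $b\le E$, and also on those with $\kappa\le3$. Interleaving the three learners attains all the bounds at once.

Part (a) may be surprising, because an arbitrary choice of $\lambda$ usually makes a cutting-plane method slow. The following theorem explains it. Write $a_+=\max(a,0)$.

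**Theorem 3 (Sampling violated constraints).** There is an absolute constant $c_0\in(0,1]$ with the following property. Let $g_0,\dots,g_k\in\mathbb R^n$ sum to zero, and put $F(u)=\sum_i(u\cdot g_i)_+$. There is a nondecreasing function $\Psi$ from subsets of $\{0,\dots,k\}$ to $[0,2n]$ such that
$$\sum_i(u\cdot g_i)_+\,\big[\Psi(J\cup\{i\})-\Psi(J)\big]\ \ge\ c_0F(u)$$
whenever $u\cdot g_i\le0$ for all $i\in J$.

Suppose that an adversary repeatedly presents such a $u$ with $F(u)>0$, and that $i$ joins $J$ with probability $(u\cdot g_i)_+/F(u)$. By Theorem 3, the adversary runs out of moves after at most $2n/c_0$ steps in expectation.

## 6 Related works

### 6.1 Theory of OOD generalization

**Based on environment diversity.** Invariant risk minimization can require a number of environments linear in the spurious dimension [4]. Logarithmically or constantly many suffice in Gaussian models with a fixed invariant distribution and diverse spurious distributions [5, 6]. In those models more environments help. We have neither assumption, and each environment can add to the cost.

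**Based on additional supervision.** The closest work is [3], from which we take the model, the success criterion and the annotator. Bai et al. [7] use pairs of inputs that share their invariant content. Their guarantee assumes that the pair signals span the spurious subspace, so it needs at least as many pairs as spurious dimensions. One-bit compressed sensing [8] approximates an $m$-sparse hyperplane with order $m\log(d/m)$ labels, which is linear in $d$ for a dense hyperplane. A construction with one hidden coordinate per source, as in Example 2, appears in a sample lower bound of Dwork, Ghasemi and Hu [9].

### 6.2 Methods of sampling and convex geometry

**Based on constraint sampling.** Clarkson [10] solves linear programs by sampling constraints. Theorem 3 can be read as an adversarial counterpart of Wendel's theorem [11], by which $2n$ independent symmetric generic vectors surround the origin with probability $1/2$. For two-party feasibility with $d$ possible constraints in $\mathbb R^n$, Braverman et al. [12] obtain $O(n^2\log n\log d)$ bits using a finite set of candidate points. Theorem 2(c) uses the same kind of discretization. Theorem 2(b) combines Theorem 3 with barycentric spanners [13] and the classical center-of-gravity method.

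**Based on volume.** We owe a key ingredient to Reis and Rothvoss [14]. They construct linear-size $\ell_1$ sparsifiers from the fact that the volume of a Minkowski difference is convex in the length of each segment. Their result selects a good subset of known vectors and controls absolute values. We must control positive parts, for hidden vectors sampled under an adversary's direction. To do so we combine their volume with a Laplace integral, in the spirit of the universal barrier [15], and with prices that fall when a constraint is sampled.

**Others.** Lemma 1 is a version of the uniqueness of independent subspaces [16], proved by the standard argument that $L$-projections commute [17]. Lemma 3 adapts precision sampling [18, 19] to sign queries.

## 7 Conclusion, limitations and future work

With label-driven spurious features, exact OOD generalization costs $\Theta(E\log d)$ counterfactual labels for $2E\le d^{0.99}$, under either within-class independence or a constant relative margin. When $b$ and $\kappa$ are both unrestricted, we have not closed the gap between $E\log(d/E)$ and $E^2\log^2d$. As in [3], the results assume known training laws, a linear mixing and an exact annotator. We make no claim about running time. Finite samples and noisy annotators remain to be studied.

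## Appendix A. Proofs

### A.1 Preliminary

Besides the Brunn–Minkowski inequality and Helly's theorem, we use three classical facts.

- **Borell's inequality** [20]. If $U$ is a linear function of a log-concave random vector, then $(\mathbb E|U|^p)^{1/p}\le K_0\,p\,\mathbb E|U|$ for all $p\ge1$, where $K_0$ is absolute.
- **Grünbaum's inequality** [20]. A closed halfspace containing the centroid of a convex body contains at least $1/\mathrm e$ of its volume.
- **The centerpoint theorem** [21]. For a nonempty finite set in $\mathbb R^{n-1}$, there is a point of its convex hull such that every closed halfspace containing that point contains at least $1/n$ of the set.

We also use a drift principle. If a nondecreasing process in $[0,a]$ gains at least $\delta$ in conditional expectation in each round before a stopping time, then that time has mean at most $a/\delta$.

**Lemma 1 (Blocks).** The splitting projections form a finite Boolean algebra of commuting projections. Its atoms $\Pi_1,\dots,\Pi_k$ sum to $I$, and the vectors $\Pi_iX^e$ are mutually independent given $Y^e$. The projection $\Pi_{inv}$ is a sum of atoms.

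*Proof.* For each training environment and each value of $Y^e$ that occurs, take the length of the smallest interval containing the conditional support of $u\cdot X^e$. Let $\|u\|$ be the sum of these lengths. This is a norm by Assumptions 3 and 4. Lengths add for independent sums, so the transpose $P$ of a splitting projection satisfies $\|u\|=\|Pu\|+\|u-Pu\|$.

Let $P'$ be another such transpose, and suppose $P'v=v$. Splitting first by $P$ and then by $P'$ gives
$$\|v\|=\|P'Pv\|+\|v-P'Pv\|+2\|(I-P')Pv\|\ge\|v\|+2\|(I-P')Pv\|.$$
So $P$ preserves the range of $P'$. In the same way it preserves the range of $I-P'$, and hence $PP'=P'P$.

Let $\varphi$ be the characteristic function of any class-conditional law. Then
$$\varphi(u)=\varphi(PP'u)\,\varphi(P(I-P')u)\,\varphi((I-P)u).$$
Splitting $u-PP'u$ by $P$ shows that the last two factors multiply to $\varphi(u-PP'u)$. Thus products of splitting projections are splitting, and so are complements. A Boolean algebra of projections on $\mathbb R^d$ has at most $d$ atoms. Splitting them off one at a time gives mutual independence. Finally, $\Pi_{inv}$ is splitting by Assumption 2. ∎

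The atoms that sum to $\Pi_{inv}$ are the invariant blocks, and $w$ vanishes on the others. If the invariant coordinates are independent within classes, their rank-one projections are splitting, so $b=0$.

In the next two lemmas, $x_1,\dots,x_k$ are known vectors, $y_i=w\cdot x_i$, and $\sum_iy_i>0$.

**Lemma 2 (Bisection).** An index with $y_i>0$ can be found with $\lceil\log_2k\rceil$ labels.

*Proof.* Test whether the sum over the first half is positive. If it is not, the sum over the second half is. Recurse on the positive half. ∎

**Lemma 3 (Sampler).** There is a procedure using $O(\log 2k)$ labels that returns either nothing or an index with $y_i>0$. It returns each $i$ with probability at least $(y_i)_+/(104\sum_l(y_l)_+)$.

*Proof.* Draw independent uniform $U_l\in(0,1)$ and put $z_l=y_l/U_l$. For $t=1,\dots,R=\lceil23\ln 2k\rceil$, draw a uniform $\sigma^t\in\{\pm1\}^k$. Use one label to set $a_t=1$ if $\sum_l\sigma^t_lz_l>0$, and $a_t=-1$ otherwise. Let $\hat\imath$ maximize $\sum_ta_t\sigma^t_{\hat\imath}$. Return it if one more label confirms $y_{\hat\imath}>0$.

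For the analysis, scale so that $\sum_l|y_l|=1$, and fix $i$ with $y_i>0$. The event $z_i\ge13$ has probability $y_i/13$. Integration gives $\mathbb E\min(z_l^2/16,1)\le|y_l|/2$. So the independent event $\sum_{l\ne i}z_l^2\le16$ has probability at least $1/2$.

Condition on values of $z$ for which both events hold. Chebyshev's inequality gives $\mathbb P(a_t\ne\sigma_i^t)\le16/169<0.1$. Therefore $\mathbb E\,a_t\sigma_i^t\ge0.8$, and $\mathbb E\,a_t\sigma_l^t\le0.2$ for $l\ne i$. By Hoeffding's inequality, $\hat\imath\neq i$ with probability at most $k\exp(-0.045R)\le1/2$.

So $i$ is returned with probability at least $y_i/52$. Since $\sum_l(y_l)_+\ge1/2$, the claim follows. ∎

**Lemma 4 (Label noise).** In each training environment, the invariant blocks are mutually independent given $C$. Moreover, $\lceil\log_2d\rceil$ labels suffice to determine $C$ as a function of $X$, almost surely in that environment.

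*Proof.* For $q=0$ this is Lemma 1, so let $q>0$. The value of $\mathbb P(Y=1)$ shows whether $C$ is constant, and if so gives its value. In that case $Z_{inv}$ is independent of $Y$, and Lemma 1 again applies.

Otherwise, the odds of $Y$ given $Z_{inv}$ take exactly two values, $((1-q)/q)^{\pm1}$, according to $C$. They equal a constant times the product of the likelihood ratios of the invariant blocks. These ratios are positive, and they are independent given $Y=0$. A product of two or more independent nonconstant positive variables has at least three points in its support. Hence exactly one invariant block $i^*$ has a law that depends on $Y$.

The other invariant blocks are then independent of one another and of $(\Pi_{i^*}X,Y)$. Also, $C=1$ exactly when $\mathbb P(Y=1\mid\Pi_{i^*}X)>1/2$. This proves independence given $C$, and it remains to find $i^*$.

Let $x=\mathbb E[X\mid Y=1]-\mathbb E[X\mid Y=0]$. We have $w\cdot x>0$, because
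$$\mathrm{Cov}(w\cdot X,Y)=(1-2q)\,\mathrm{Cov}(w\cdot X,C)>0.$$
Since $w\cdot\Pi_ix=0$ for $i\ne i^*$, bisection on the vectors $\Pi_ix$ returns $i^*$. ∎

### A.2 Proof of Theorem 1

Give $Z_{inv}$ its pooled training law and set $Z_{spu}$ to any constant. This is a test environment. If a classifier has nonzero weight on a spurious coordinate, a suitable constant makes its prediction constant, and its error is $1/2$. If it uses only invariant coordinates but has zero weight on $i_e$, its prediction is independent of $Y$ on the part of the pooled law that comes from environment $e$. Its error is then at least $1/(2E)$.

A successful classifier therefore has support exactly $\{i_1,\dots,i_E\}$, so each output succeeds on at most one instance.

Fix the learner's random seed. All instances have the same training laws, so the output is determined by the answers. With at most $t$ labels there are at most $2^t$ outputs. If the learner succeeds on every instance, its $\ell^E$ answer strings form a prefix-free code, whose mean length is at least $E\log_2\ell$. Averaging over the seed proves both claims. ∎

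### A.3 Proof of Theorem 3

Discard the zero vectors and identify the span of the others with $\mathbb R^r$, where $r\le n$. We may assume $r\ge1$. Since $\sum_ig_i=0$, the norm $N(u)=\sum_i|u\cdot g_i|$ equals $2F(u)$. We write $|A|$ for the volume of a set $A$.

**Step 1: the potential.** For a weight vector $\omega\ge0$, let $\mathcal Z(\omega)=\sum_i\omega_i[-g_i,g_i]$. Its volume is
$$V(\omega)=2^r\sum_{B}|\det(g_i)_{i\in B}|\prod_{i\in B}\omega_i ,$$
where $B$ ranges over sets of $r$ indices. Put $\tau_i=\partial_i\log V(\mathbf 1)$. Then $\tau_i>0$ and $\sum_i\tau_i=r$. The function $V^{1/r}$ is homogeneous, and concave by Brunn–Minkowski, so it lies below its tangent plane at $\mathbf 1$:
$$V(\omega)\le V(\mathbf 1)\,(\tau\cdot\omega/r)^r. \tag{1}$$

Define
$$A(\omega)=\Big\{z:\ u\cdot z\le\sum_i(\omega_i-\tfrac12)|u\cdot g_i|\ \text{ for all }u\Big\},$$
$$\mathcal I_J(\omega)=\int_{\mathbb R^r}\exp\Big(-N(u)+\tfrac12\sum_{i\notin J}\omega_i|u\cdot g_i|+4\sum_i\omega_i\,u\cdot g_i\Big)du,$$
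and $\mathcal I_*=\int\exp(-N(u))\,du$. On the set $\Omega_J=\{\omega\ge0:\omega_i\le1\text{ for }i\notin J\}$, let
$$\phi_J(\omega)=\log\frac{|A(\omega)|}{V(\mathbf 1)}-\log\frac{\mathcal I_J(\omega)}{\mathcal I_*}-\tau\cdot\omega-\tfrac12\sum_{i\notin J}\tau_i\omega_i ,$$
with the value $-\infty$ allowed. Set $\Psi(J)=3r+\sup_{\Omega_J}\phi_J$. Both $\Omega_J$ and $\phi_J$ grow with $J$, so $\Psi$ is nondecreasing.

We have $A(\omega)\subseteq\mathcal Z(\omega)$. Pairing $u$ with $-u$ gives $\mathcal I_J(\omega)\ge\mathcal I_*$. By (1),
$$\phi_J(\omega)\le r\log(\tau\cdot\omega/r)-\tau\cdot\omega\le-r. \tag{2}$$
Also $A(\mathbf 1)=\frac12\mathcal Z(\mathbf 1)$ and $\mathcal I_\emptyset(\mathbf 1)=2^r\mathcal I_*$. Hence $\phi_\emptyset(\mathbf 1)=-(2\log2+\frac32)r\ge-3r$, and $0\le\Psi\le2r$.

By Fatou's lemma, $|A(\omega)|$ is upper semicontinuous and $\mathcal I_J$ is lower semicontinuous. By (2), $\phi_J(\omega)\to-\infty$ as $\|\omega\|\to\infty$. The supremum is therefore attained. Fix $J$ and a maximizer $\omega$.

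**Step 2: the support of $\omega$ carries a constant share of every violation.** Since $A(\omega)$ is nonempty, its constraints for $u$ and $-u$ give
$$\sum_i\omega_i|u\cdot g_i|\ge N(u)/2=F(u).$$
The exponent in $\mathcal I_J(\omega)$ is continuous and positively homogeneous, and the integral is finite. So the exponent is nowhere positive. Evaluating it at $-u$ gives
$$\sum_i\omega_i\,u\cdot g_i\ge-N(u)/4=-F(u)/2.$$
Averaging the two inequalities yields $\sum_i\omega_i(u\cdot g_i)_+\ge F(u)/4$. Suppose that $u\cdot g_i\le0$ on $J$. As $\omega_i\le1$ off $J$,
$$\sum_{i\notin J,\ \omega_i>0}(u\cdot g_i)_+\ge F(u)/4. \tag{3}$$

**Step 3: each index in (3) raises the potential by a constant.** Fix $i\notin J$ with $\omega_i>0$, and write $A=A(\omega)$. Let $\beta$ be $2\|g_i\|_2/|A|$ times the $(r-1)$-dimensional volume of the projection of $A$ onto $g_i^\perp$. For $s\ge0$,
$$A(\omega+s\mathbf e_i)\supseteq A+s[-g_i,g_i],\qquad A(\omega-s\mathbf e_i)=\{z:z\pm sg_i\in A\}.$$
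Adding the segment lengthens each chord parallel to $g_i$ by $2s\|g_i\|_2$. The second operation shortens each chord by at most that amount, as in [14]. Thus
$$|A(\omega\pm s\mathbf e_i)|\ge(1\pm\beta s)|A|. \tag{4}$$

Draw a random $u$ with density proportional to the integrand of $\mathcal I_J(\omega)$. This density is log-concave, because $\omega_l\le1$ for $l\notin J$. Put
$$U=u\cdot g_i,\qquad\alpha=\mathbb EU,\qquad\gamma=\mathbb E|U|,\qquad h=(\gamma+\tau_i)/2>0.$$
For small $s>0$, maximality of $\omega$ and (4) give
$$0\ge\phi_J(\omega-s\mathbf e_i)-\phi_J(\omega)\ge\log(1-\beta s)-\log\mathbb E\exp\big(-s(\tfrac12|U|+4U)\big)+\tfrac32\tau_is .$$
Borell's inequality gives $U$ exponential moments, so we may divide by $s$ and let $s\to0$. We obtain
$$\beta\ge\beta_0:=4\alpha+\tau_i+h,\qquad\text{where }|\beta_0|\le9h. \tag{5}$$

Now add $i$ to $J$, which removes the cap on $\omega_i$. Increase $\omega_i$ by $s=\eta/h$, where $\eta\le1/18$ is a small absolute constant. The definitions give $\mathcal I_{J\cup\{i\}}(\omega+s\mathbf e_i)\le\mathcal I_J(\omega)\,\mathbb E\exp(4sU)$. Together with (4) and (5),
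$$\Psi(J\cup\{i\})-\Psi(J)\ge\log(1+\beta_0s)-\log\mathbb E\exp(4sU)-\tau_is .$$
The first term is at least $\beta_0s-81\eta^2$. Since $s\gamma\le2\eta$, Borell's inequality gives
$$\log\mathbb E\exp(4sU)\le4\alpha s+\sum_{p\ge2}(8\mathrm eK_0\eta)^p=4\alpha s+O(\eta^2).$$
The gain is therefore at least $(\beta_0-4\alpha-\tau_i)s-O(\eta^2)=\eta-O(\eta^2)$, with an absolute implied constant. Choose $\eta$ so that this is at least $\eta/2$. By (3), the theorem holds with $c_0=\eta/8$. ∎

### A.4 Proof of Theorem 2

**Correctness.** Each learner first applies Lemma 4. It adds $i$ to $J$ only when $w\cdot x_i>0$ for some $x_i$ in block $i$, so $J$ contains only invariant blocks. It stops when $D_J=\emptyset$. Since the blocks form a direct sum, the compact convex set
$$\operatorname{conv}\bigcup_j\sum_{i\in J}L_{ij}=\bigcup_{\lambda\in\Delta}\sum_{i\in J}Q_i(\lambda)$$
then misses the origin. So the vector $v$ in Algorithm 1 exists. The returned classifier depends only on $Z_{inv}$ and equals $C$ on the training data. Hence it succeeds.

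**The hidden constraints.** Scale $w$ so that $1\le|w\cdot x|\le\kappa$ on the training supports. The invariant blocks are independent given $C$, and $w$ vanishes on the others. Therefore, for every $j$,
$$1\le\sum_i\min_{x\in L_{ij}}w\cdot x\le\sum_i\max_{x\in L_{ij}}w\cdot x\le\kappa. \tag{6}$$

Define $g_i\in\mathbb R^n$ by $g_{ij}=\min_{x\in L_{ij}}w\cdot x$, and put $g_0=-\sum_{i\ge1}g_i$. These vectors are used only in the analysis. For $\lambda\in\Delta$ we have $\lambda\cdot g_0\le-1$ and $\lambda\cdot g_i=\min_{x\in Q_i(\lambda)}w\cdot x$. In particular, $\lambda\cdot g_i\le0$ on $D_i$.

Apply Theorem 3 to these vectors, and put $\psi(J)=\Psi(J\cup\{0\})$. For $x_i\in Q_i(\lambda)$, write $y_i=w\cdot x_i$ and $M=\sum_i(y_i)_+$. By (6),
$$y_i\ge\lambda\cdot g_i,\qquad\sum_iy_i\ge1,\qquad F(\lambda)\ge1,\qquad M\le F(\lambda)+\kappa-1. \tag{7}$$
By Lemma 3 and Theorem 3, one round of Algorithm 1 at $\lambda\in D_J$ increases $\psi$ in expectation by at least
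$$c_1F(\lambda)/M,\qquad c_1=c_0/104. \tag{8}$$

**Part (a).** By (7), $M\le\kappa F(\lambda)$. The drift principle bounds the expected number of rounds by $2n\kappa/c_1$.

For the other bound, suppose that block $i$ is one-dimensional and $y_i>0$. Since $x_i\ne0$ is the nearest point of the interval $Q_i(\lambda)$, every point of that interval is $tx_i$ with $t\ge1$. Hence $y_i=\lambda\cdot g_i$.

It follows that $M\le F(\lambda)+M'$, where $M'$ is the part of $M$ that comes from the $b$ larger invariant blocks. Blocks in $J$ have $x_i=0$, so the round adds a new larger block with probability at least $M'/(104M)$. Thus $\psi(J)$ plus the number of larger blocks in $J$ gains at least $c_1(F(\lambda)+M')/M\ge c_1$ in expectation. The expected number of rounds is at most $(2n+b)/c_1$.

Each round uses $O(\log d)$ labels, which proves (a).

**Part (b).** An *attempt* takes a guess $K\ge2n$ and has two stages. It stops as soon as $D_J=\emptyset$.

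*Stage 1.* Run $\lceil32n/c_1\rceil$ rounds of Algorithm 1, choosing $\lambda$ as follows. Take points $p_1,\dots,p_l\in D_J$ that form a basis of its linear span with the largest absolute determinant. Draw independent uniform $a_h\in\{1,2\}$, and set $\lambda=\sum_ha_hp_h/\sum_ha_h$.

By Cramer's rule, every point of $D_J$ has coefficients in $[-1,1]$ in this basis. With the seminorm $N=2F$, this gives
$$\Lambda(J):=\sum_{i=0}^k\max_{\mu\in D_J}|\mu\cdot g_i|\le n\max_hN(p_h).$$
Switching $a_h$ changes the numerator of $\lambda$ by $\pm p_h$, and the denominator is at most $2n$. By the triangle inequality, with probability at least $1/2$,
$$F(\lambda)\ge\max_hN(p_h)/(8n)\ge\Lambda(J)/(8n^2).$$

Suppose that $K\ge\kappa$. While $\Lambda(J)\ge8n^2K$, (7) and (8) show that $\psi$ gains at least $c_1/4$ per round in expectation. This lasts at most $8n/c_1$ rounds on average, and $\Lambda$ never increases. By Markov's inequality, with probability at least $3/4$ the stage ends with $D_J=\emptyset$ or $\Lambda(J)<8n^2K$.

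*Stage 2.* Let $B=B_0$ be the set $D_J$ at the end of Stage 1. Put $\varepsilon=1/(32n^2K)$ and $D_i'=D_i+\varepsilon(B-B)$. At step $t$, let $\lambda$ be the centroid of $B_t$, choose $x_i\in Q_i(\lambda)$, and let $\Gamma=\{i\ge1:\lambda\notin D_i'\}$. Test whether $\sum_{i\in\Gamma}y_i>0$, and abandon the attempt if not. Otherwise, find $i\in\Gamma$ with $y_i>0$ by bisection, add it to $J$, and set $B_{t+1}=B_t\cap D_i'$.

For $i\ge1$ outside $\Gamma$, we have $\lambda\cdot g_i\le2\varepsilon\max_{\mu\in B}|\mu\cdot g_i|$. If Stage 1 ended with $\Lambda<8n^2K$, these terms sum to at most $1/2$. By (6) and (7), $\sum_{i\in\Gamma}y_i\ge1/2$, so the attempt is never abandoned.

In all cases Stage 2 is short. If $B$ is a point, it takes one step. Otherwise, measure volume in the affine hull of $B$. By Grünbaum's inequality, $|B_{t+1}|\le(1-1/\mathrm e)|B_t|$. As long as $D_J$ contains a point $\mu$, we have $B_t\supseteq(1-\varepsilon)\mu+\varepsilon B$, so $|B_t|\ge\varepsilon^n|B|$. There are thus $O(n\log K)$ steps, and an attempt uses $O(n\log K\log d)$ labels.

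Make independent attempts with $K=(2n)^{2^t}$ for $t=0,1,\dots$. Their cost bounds double. Once $K\ge\kappa$, each is abandoned with probability at most $1/4$. The expected total is $O(n\log(2n\kappa)\log d)$, which proves (b).

**Part (c).** Call the point of least Euclidean norm in a nonempty $D_{J'}$ with $|J'|\le n$ a *candidate*. There are at most $(d+1)^n$ candidates.

Every nonempty $D_J$ contains one. Indeed, let $\mu$ be its least-norm point. The convex sets $D_i$, $i\in J$, and $\{\lambda\in\Delta:\|\lambda\|_2<\|\mu\|_2\}$ have empty intersection in dimension $n-1$. By Helly's theorem, at most $n$ of them already do, and the last set must be among these. So $\mu$ is a candidate.

In each round, let $\lambda\in D_J$ be a centerpoint of the candidates in $D_J$, and choose the $x_i$ as in Algorithm 1. By (7), bisection finds an index $i$ with $y_i>0$, which we add to $J$. Since $x_i\ne0$, we have $\lambda\notin D_i$. So $D_i$ misses a closed halfspace containing $\lambda$, and at least $1/n$ of the remaining candidates are removed. After at most $n^2\ln(d+1)+1$ rounds none remain, and $D_J=\emptyset$. Each round uses at most $\lceil\log_2d\rceil$ labels, which proves (c). ∎
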